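# On Cutting Planes for Supermodular Functions and Signomial Terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global solvers need underestimators of supermodular functions, such as signomial terms with positive exponents. The convex envelope of a supermodular function is NP-hard to evaluate, and earlier work replaces it with the Nemhauser–Wolsey inequalities. We show that, in dimension $n$, these can leave a relaxation of the graph with $\Omega(n)$ times the volume of its convex hull. We give two kinds of cuts that, together with the concave envelope, lose only a constant factor. First, for supermodular set functions and componentwise concave supermodular functions on a box, a closed-form cut achieves the factor 2. It costs one sort and $2n+2$ evaluations. Second, for an arbitrary supermodular function on a grid, a randomized polynomial-time algorithm finds one separable convex underestimator that achieves $4+\varepsilon$ in expectation. Up to an arbitrarily small discretization error, this covers every continuous supermodular function on a box and every signomial term on a positive box. Both constants are optimal in the value oracle model: 2 among all cut generators, and 4 among separable convex underestimators.

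**Keywords:** MINLP, signomial programming, supermodular inequalities, convex envelopes, volume

## 1. Introduction

A signomial term is a function $x^\alpha=\prod_j x_j^{\alpha_j}$ of positive variables, with real exponents. Xu, D'Ambrosio, Haddad Vanier and Liberti [1] bring a constraint on such a term into the form $u^\beta\le v^\gamma$, where both sides are concave. They observe that $u^\beta$ is supermodular, and they underestimate it on a box by the inequalities of Nemhauser and Wolsey [2]. No guarantee on the strength of these cuts is given. For the exact convex envelope, the signomial handler of SCIP solves a linear program of exponential size [3]. We ask how close to the convex hull one can get by using supermodularity alone.

We rescale the box to $[0,1]^n$, which preserves ratios of volumes. A *domain* $\mathcal G$ is either this box or a *grid* $G_1\times\dots\times G_n$, where each $G_j\subseteq[0,1]$ is finite and contains $0$ and $1$. Functions on the box are assumed continuous. A function $g:\mathcal G\to\mathbb R$ is *supermodular* if
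$$g(x)+g(y)\le g(x\vee y)+g(x\wedge y),$$
where $\vee$ and $\wedge$ denote the componentwise maximum and minimum. A function is *separable* if it is a sum of univariate functions.

**Definition 1.** Let $\check g$ and $\hat g$ be the convex and concave envelopes of $g$, defined on $[0,1]^n$. With integrals taken over the box, put
$$\Gamma=\hat g-\check g,\qquad L=\int\check g,\qquad U=\int\hat g,\qquad V=U-L.$$
For a function $\lambda\le\check g$, put $\operatorname{vol}(\lambda)=\int(\hat g-\lambda)$.

Thus $V$ is the volume of the convex hull of the graph of $g$, and $\operatorname{vol}(\lambda)$ is the volume obtained when $\lambda$ replaces $\check g$. Equivalently, $\operatorname{vol}(\lambda)-V$ is the mean error of $\lambda$ against the convex envelope.

The concave envelope is the tractable side. On $\{0,1\}^n$ it is the Lovász extension [4, 5], and on a grid its separation reduces to submodular minimization [6]. Evaluating $\check g$ is NP-hard, since minimizing $g$ includes the maximum cut problem. Our results concern this hard side.

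**Theorem 2.** *Let $n\ge2$. Let $g$ be supermodular on $\{0,1\}^n$, or supermodular and concave in each variable on $[0,1]^n$. For each $w\in[0,1]^n$, one sort and at most $2n+2$ evaluations of $g$ give an affine underestimator $\ell_w$ of $g$. The function $\lambda(w)=\ell_w(w)$ satisfies*
$$\operatorname{vol}(\lambda)\le 2V,\qquad\text{and}\qquad \hat g(w)-\lambda(w)\le(n-1)\Gamma(w)\quad\text{for all }w.$$

**Theorem 3.** *Let $g$ be supermodular on a grid with at most $d$ points per axis, and let $\varepsilon\in(0,1]$. A randomized algorithm, polynomial in $n$, $d$ and $1/\varepsilon$, returns a separable convex function $\lambda$ such that $\lambda\le\check g$ always holds and*
$$\mathbb E\operatorname{vol}(\lambda)\le(4+\varepsilon)V.$$
*If $g$ is supermodular on the box and varies by at most $\eta$ on each cell of the grid, the same holds with the bound $(4+\varepsilon)V+\eta$.*

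Here the work is counted in evaluations of $g$, arithmetic operations, and linear programs with $O(d)$ variables and constraints.

**Theorem 4.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $n$. Consider a possibly randomized algorithm that accesses $g$ through at most $e^{cn}$ evaluations per call. Assume that its output is always valid on one of the two classes in Theorem 2. Then, on the function $g_0(x)=\sum_{i\ne j}x_ix_j+\sum_jx_j$:*

1. *if it returns a number $\lambda(w)\le\check g(w)$ on input $w$, then $\mathbb E\operatorname{vol}(\lambda)\ge(2-\varepsilon)V$;*
2. *if it returns a separable convex function $\lambda\le\check g$, then $\operatorname{vol}(\lambda)\ge(4-\varepsilon)V$.*

Volume was proposed as a measure of relaxations by Lee and Morris [7]. Exact volumes are known for particular monomials [8, 9]. For bilinear functions with positive coefficients, Luedtke, Namazifar and Linderoth [10] bound the McCormick gap by $2\Gamma$ at every point. Correlation gap bounds [11, 12] compare function values rather than gaps, and they require non-negativity together with monotonicity or marginals bounded away from 1. Further modular bounds are studied in [13]. To our knowledge, no dimension-free volume guarantee was known for general supermodular functions.

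Several of our tools have precedents:

- Lemma 6 is essentially the hybrid argument behind the double greedy algorithm [14].
- Lemma 12 adapts the zero-sum game of Niazadeh, Roughgarden and Wang [15] to a convex order constraint.
- Lemma 14 is a two-sided relative of the sampling lemmas in [16] and of the sliding-window inequality in [17].
- The hard instances in Section 4 are adapted from Feige, Mirrokni and Vondrák [16].

## 2. Mirror Cuts

Supermodularity implies *increasing differences*: the change in $g$ caused by raising one variable is non-decreasing in the other variables.

**Definition 5.** Fix a *base point* $s\in\mathcal G$ and an order of the variables, relabelled as $1,\dots,n$. Write $s_{<j}=(s_1,\dots,s_{j-1})$, and put
$$A_j(y)=g(s_{<j},y,\mathbf 0),\qquad B_j(y)=g(s_{<j},y,\mathbf 1),$$
$$\psi_j(y)=\begin{cases}A_j(y)-A_j(s_j)&\text{if }y\ge s_j,\\ B_j(y)-B_j(s_j)&\text{if }y\le s_j.\end{cases}$$

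**Lemma 6.** *If $g$ is supermodular, then $g(x)\ge g(s)+\sum_j\psi_j(x_j)$ for all $x\in\mathcal G$. Exchanging $A_j$ and $B_j$ for all $j$ reverses the inequality.*

*Proof.* We have
$$g(x)-g(s)=\sum_{j=1}^n\big[g(s_{<j},x_j,x_{>j})-g(s_{<j},s_j,x_{>j})\big].\tag{1}$$
The $j$-th term is non-decreasing in $x_{>j}$ if $x_j\ge s_j$, and non-increasing otherwise. Bound it by its values at $x_{>j}=\mathbf 0$ and $x_{>j}=\mathbf 1$. ∎

Let $s$ be a vertex of the box. Put $a_j=A_j(1)-A_j(0)$ and $b_j=B_j(1)-B_j(0)$. Lemma 6 gives $\ell\le g\le\ell^+$ on $\{0,1\}^n$, where
$$\begin{aligned}\ell(x)&=g(s)+\sum_{j:\,s_j=0}a_jx_j-\sum_{j:\,s_j=1}b_j(1-x_j),\\ \ell^+(x)&=g(s)+\sum_{j:\,s_j=0}b_jx_j-\sum_{j:\,s_j=1}a_j(1-x_j).\end{aligned}\tag{2}$$
The two Nemhauser–Wolsey families in [1, Proposition 6] are the functions $\ell$ whose order lists all the ones of $s$ first, or all its zeros first. We let the point to be separated choose the order.

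**Definition 7.** Given $w\in[0,1]^n$, let $s$ be a nearest vertex, and let $\delta_j=|w_j-s_j|$. Order the variables so that $\delta_1\le\dots\le\delta_n$, with ties broken by a fixed rule. Write $\ell_w$ and $\ell_w^+$ for the resulting functions (2). The inequality $t\ge\ell_w(x)$ is the *mirror cut* at $w$.

The name reflects the exchange of slopes in (2): as the next proof shows, $\ell_w^+$ is the usual greedy overestimator at $w$.

*Proof of Theorem 2.* The cut uses only the values of $g$ at $\mathbf 0$, $\mathbf 1$, and the points $(s_{<j},1,\mathbf 0)$ and $(s_{<j},0,\mathbf 1)$. It is valid at the vertices. If $g$ is concave in each variable, then $g-\ell_w$ attains its minimum at a vertex, so the cut is valid on the box.

*The Lovász extension.* Put $\delta_0=0$ and $\delta_{n+1}=1/2$. For $0\le r\le n$, let $p^r=(s_{\le r},\mathbf 0)$ and $q^r=(s_{\le r},\mathbf 1)$. For $t$ uniform on $[0,1]$, the threshold vertex $\mathbb 1[w>t]$ has mean $w$. It equals $q^r$ when $t\in(\delta_r,\delta_{r+1})$, and $p^r$ when $1-t$ lies in this interval. Hence
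$$g^\circ(w):=\int_0^1g(\mathbb 1[w>t])\,dt=\sum_{r=0}^n(\delta_{r+1}-\delta_r)\big(g(p^r)+g(q^r)\big)\le\hat g(w).\tag{3}$$
By (1), $\ell_w^+$ agrees with $g$ at every $p^r$ and $q^r$. Therefore $\ell_w^+(w)=g^\circ(w)$. In particular, $\hat g=g^\circ$ when the domain is $\{0,1\}^n$ or $g$ is multilinear.

*The volume bound.* Adding the two lines of (2) gives
$$\lambda(w)+g^\circ(w)=2g(s)+\sum_j(1-2s_j)\,\delta_j\,(a_j+b_j).$$
Let $w$ be uniform on the box, and condition on the distances $\delta_j$. This fixes the order, and leaves $s_1,\dots,s_n$ independent fair bits. Since $a_j+b_j$ depends only on $s_{<j}$, every term of the sum has mean zero. Writing $\bar g$ for the mean of $g$ over the vertices, we obtain the identity
$$\int\lambda+\int g^\circ=2\bar g.\tag{4}$$
Rounding the coordinates of a uniform $w$ independently, with mean $w$, produces a uniform vertex. Thus $\bar g\ge L$ by Jensen's inequality. Also $\int g^\circ\le U$ by (3). So $\int\lambda\ge2L-U$, which is $\operatorname{vol}(\lambda)\le2V$.

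*The pointwise bound.* Fix $j$, and let $e_j$ be the $j$-th unit vector. In the convex combination (3), replace $p^r,q^r$ by $p^r+e_j,q^r-e_j$ for every $r<j$. The mean remains $w$. As $p^r\le p^{j-1}$ and $q^r\ge q^{j-1}$, increasing differences give
$$g(p^r+e_j)-g(p^r)\le a_j,\qquad g(q^r)-g(q^r-e_j)\ge b_j.$$
Hence $\check g(w)\le g^\circ(w)-\delta_j(b_j-a_j)$. Since $a_n=b_n$,
$$g^\circ(w)-\lambda(w)=\sum_{j<n}\delta_j(b_j-a_j)\le(n-1)\big(g^\circ(w)-\check g(w)\big).\tag{5}$$
The claim follows because $\hat g\ge g^\circ$ and $n\ge2$. ∎

The volume bound also gives a dimension-free pointwise bound on most of the box.

**Corollary 8.** *In Theorem 2, for every $K\ge1$, the set where $\hat g-\lambda>(K+1)\Gamma$ has measure at most $3/\sqrt K$.*

*Proof.* We may assume $V>0$. Let $P(t)$ be the measure of $\{\Gamma>t\}$. As $\Gamma$ is concave, $P(0)=1$, and $P$ is log-concave by the Brunn–Minkowski inequality.

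Put $t=V/(1+\sqrt K)$ and write $P(t)=e^{-\kappa t}$. Then $P(y)\le e^{-\kappa y}$ for $y\ge t$. Since $V=\int_0^\infty P$, this gives $\kappa(V-t)\le1$. Thus $1-P(t)\le\kappa t\le1/\sqrt K$.

Moreover, $\int(\check g-\lambda)\le V$. By Markov's inequality, the set $\{\check g-\lambda>Kt\}$ has measure at most $V/(Kt)\le2/\sqrt K$. The set in the statement lies in the union of this set and $\{\Gamma\le t\}$. ∎

Neither guarantee of Theorem 2 holds for the Nemhauser–Wolsey inequalities, even when they are separated exactly. Let $\lambda_{\rm NW}$ be the maximum of all underestimators in the two families.

**Proposition 9.**

1. *For every $\beta\in\mathbb R^4_{++}$ and $K>0$, there is a positive box such that the restriction $g$ of $u^\beta$ to its vertices satisfies $\hat g(w)-\lambda_{\rm NW}(w)>K\Gamma(w)$ at some point $w$.*
2. *For every large square $n$, some supermodular $g$ on $\{0,1\}^n$ has $\operatorname{vol}(\lambda_{\rm NW})\ge nV/40>0$.*

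*Proof.* (1) Take a small $\theta>0$, and let $c_j=\theta^j$. The box $\prod_j[1,(1+c_j)^{1/\beta_j}]$ gives $g(x)=\prod_j(1+c_jx_j)$ on $\{0,1\}^4$. Let
$$w=(1-\theta^7,\ \theta^5,\ 1-\theta^3,\ \theta).$$
Then $s=(1,0,1,0)$, $\delta_j=\theta^{9-2j}$, and $b_j-a_j=O(\theta^{2j+1})$. By the equality in (5), $\Gamma(w)=O(\theta^{10})$.

Consider a Nemhauser–Wolsey underestimator $\ell$ with base point $s'$. Let $\tau_{ij}$ be the entry of $s'$ at whichever of $i,j$ comes first in its order. In (1), the term of that first variable exceeds its lower bound by at least $c_ic_j$ whenever $x_i=x_j\ne\tau_{ij}$. So $g(x)-\ell(x)\ge c_ic_j$ at such vertices.

We claim that $\tau_{ij}\ne s_i$ for some $i<j$. In the first family $\tau_{ij}=\max(s'_i,s'_j)$, so $\tau_{23}=\tau_{24}=0$ forces $\tau_{34}=0$. In the second family $\tau_{ij}=\min(s'_i,s'_j)$, so $\tau_{12}=\tau_{13}=1$ forces $\tau_{23}=1$. This proves the claim.

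For this pair, the threshold vertex of $w$ has $x_i=x_j=s_i$ with probability at least $\delta_j$. Hence $\hat g(w)-\ell(w)\ge c_ic_j\delta_j\ge\theta^8$. Let $\theta\to0$.

(2) Let $n=m^2$, and define
$$\pi(k)=(m-k)^++n(1-k)^+,\qquad \varphi(k)=\pi(k)+\pi(n-k),\qquad g(x)=\varphi\Big(\sum_jx_j\Big).$$
As $\varphi$ is convex and non-negative, $g$ is supermodular and $L\ge0$. For uniform $w$, the number of ones of the threshold vertex is uniform on $\{0,\dots,n\}$. Thus $0<V\le U=(3n+m)/(n+1)\le4$.

With probability tending to 1, a uniform $w$ satisfies $n/3\le\sum_jw_j\le2n/3$ and has at most $m/2$ coordinates within $1/(4m)$ of each endpoint of $[0,1]$. Fix such a point. An underestimator of the first family, whose base point has support $S$ of size $k$, takes the value
$$\varphi(k)+\big(\varphi(k+1)-\varphi(k)\big)\sum_{j\notin S}w_j-(n+1)\sum_{j\in S}(1-w_j).$$

- If $k<m$, this is at most $2m-n/3$.
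- If $m\le k<n-m$, the first two terms vanish, and the last sum is at least $1/8$.
- If $k\ge n-m$, the first two terms total at most $\varphi(n)=n+m$, and the last sum is at least $n/3-m$.

For large $n$, the value is at most $-n/8$ in every case. The second family is symmetric under $x\mapsto\mathbf 1-x$. As $\hat g\ge0$, we get $\operatorname{vol}(\lambda_{\rm NW})\ge(1-o(1))n/8$. ∎

## 3. Separable Cuts

Without componentwise concavity, the vertex values no longer determine $\check g$, and the mirror cut may be invalid. We first construct a separable underestimator on each face of the box. We then combine $O(n^2)$ of these into an underestimator of $g$. Until the last step, $g$ is supermodular on a grid.

**Definition 10.** A probability distribution $\sigma$ on a finite set $G$, with $\{0,1\}\subseteq G\subseteq[0,1]$, is *spread* if $\mathbb E_\sigma h\ge\int_0^1h$ for every continuous convex function $h$ on $[0,1]$. For a separable function $\Psi=c+\sum_j\phi_j(x_j)$ on a grid, put
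$$I(\Psi)=c+\sum_j\int_0^1\check\phi_j.$$

The functional $I$ is superadditive and positively homogeneous, hence concave. A fair bit is spread.

To test whether $\sigma$ is spread, we may replace $h$ by its piecewise linear interpolant on $G$, which is convex and lies above $h$. The spread distributions therefore form a polytope $\mathcal M$. It consists of the distributions of a variable $y\in G$ with mean $1/2$ and $\mathbb E(y-a)^+\ge(1-a)^2/2$ for all $a\in G$.

**Lemma 11.** *Every function $h:G\to\mathbb R$ satisfies $\int_0^1\check h=\min_{\nu\in\mathcal M}\mathbb E_\nu h$.*

*Proof.* For $\nu\in\mathcal M$ we have $\mathbb E_\nu h\ge\mathbb E_\nu\check h\ge\int_0^1\check h$. For equality, round a uniform point of $[0,1]$ to the endpoints of its maximal linear piece of $\check h$, preserving the mean. At these endpoints $h=\check h$. The resulting distribution is spread by Jensen's inequality. ∎

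**Lemma 12.** *Let $A,B:G\to\mathbb R$, with $D=B-A$ non-decreasing, and let $M=(A+B)/2$. Put $\psi^s(y)=A(y)-A(s)$ for $y\ge s$, and $\psi^s(y)=B(y)-B(s)$ for $y\le s$. A linear program with $O(|G|)$ variables and constraints finds $\sigma\in\mathcal M$ such that*
$$I\big(\mathbb E_{s\sim\sigma}\psi^s\big)\ge\mathbb E_\sigma M-\tfrac12\big(A(0)+B(1)\big).\tag{6}$$

*Proof.* Let $\Delta=D(1)-D(0)$. We have
$$\psi^s(y)=M(y)-M(s)-\tfrac12|D(y)-D(s)|$$
and
$$\tfrac12\big(A(0)+B(1)\big)=\tfrac12\big(M(0)+M(1)\big)+\tfrac14\Delta.$$
By Lemma 11, inequality (6) says that the quantity
$$J(\sigma,\nu)=\mathbb E_\nu M-2\,\mathbb E_\sigma M+\tfrac12\big(M(0)+M(1)\big)+\tfrac14\Delta-\tfrac12\mathbb E|D(y)-D(s)|$$
is non-negative for all $\nu\in\mathcal M$, where $y\sim\nu$ and $s\sim\sigma$ are independent. The function $J$ is affine in each argument. By the minimax theorem, it suffices to find a suitable $\sigma$ for each $\nu$.

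Let $\sigma$ be the equal mixture of $\nu$ and a fair bit. It is spread, and the terms involving $M$ cancel. For independent $y,y'\sim\nu$, let $F$ be the distribution function of $D(y)$. Then
$$\mathbb E|D(y)-D(y')|=\int_{D(0)}^{D(1)}2F(1-F)\le\Delta/2.$$
Also $|D(y)-D(0)|+|D(y)-D(1)|=\Delta$. Hence $\mathbb E|D(y)-D(s)|\le\Delta/4+\Delta/4$, and $J(\sigma,\nu)\ge0$.

To compute $\sigma$, maximize $\int_0^1h-\mathbb E_\sigma M$. The variables are $\sigma\in\mathcal M$ and a convex piecewise linear function $h$ with breakpoints in $G$, subject to $h\le\mathbb E_\sigma\psi^s$ on $G$. ∎

A face $F$ of the box fixes some coordinates at $0$ or $1$. Let $x^F$ be obtained from $x$ by resetting these coordinates to their fixed values. Let $L_F$ be the mean of $\check g$ over $F$. Let $m_F$ be the average of $g$ at the least and greatest vertices of $F$.

**Proposition 13.** *For every face $F$, one can sample a separable function $\Psi_F$ such that $\Psi_F(x)\le g(x^F)$ for all $x\in\mathcal G$, and*
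$$I(\mathbb E\Psi_F)\ge2L_F-m_F.$$
*A sample costs $O(nd)$ evaluations and at most $n$ linear programs.*

*Proof.* Suppress the fixed coordinates, and number the others $1,\dots,k$. Given $s_{<j}$, the functions $A_j,B_j$ of Definition 5 are known, and $B_j-A_j$ is non-decreasing. Draw $s_j$ from the distribution of Lemma 12. Put $\Psi_F=g(s)+\sum_j\psi_j$, which is valid by Lemma 6.

Let $m_j=\frac12\big(g(s_{\le j},\mathbf 0)+g(s_{\le j},\mathbf 1)\big)$, so that $m_0=m_F$ and $m_k=g(s)$. Inequality (6) reads
$$I\big(\mathbb E[\psi_j\mid s_{<j}]\big)\ge\mathbb E[m_j\mid s_{<j}]-m_{j-1}.$$
By concavity of $I$, we get $I(\mathbb E\psi_j)\ge\mathbb Em_j-\mathbb Em_{j-1}$. Summing gives $I(\mathbb E\Psi_F)\ge2\,\mathbb Eg(s)-m_F$.

Finally, $\mathbb Eg(s)\ge\mathbb E\check g(s)$. Replace $s_k,s_{k-1},\dots,s_1$ in turn by independent uniform variables. Each conditional distribution is spread and $\check g$ is convex, so no replacement increases the expectation. Thus $\mathbb Eg(s)\ge L_F$. ∎

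Applying this proposition to the whole box is not enough, because $m_F-L$ can then be of order $nV$, as in Proposition 9(2). The next inequality distributes the loss evenly over the faces of all dimensions.

Place the variables on a circle and fix $x\in\mathcal G$. A word $W\in\{0,1,*\}^n$, written around the circle, describes a face $F$ whose free coordinates are marked by $*$. Let $[W]$ be the average of $g(x^F)$ over the $n$ rotations of $W$. Exponents denote repetition of a letter.

Given bits $\xi_0,\dots,\xi_{n-1}$, let $k_r$ and $l_r$ be the numbers of ones and zeros among the first $r$ bits. For $0\le r<n$, put
$$R_r(x)=[0^{l_r}1^{k_r}{*}^{n-r}]+[0^{l_r}{*}^{n-r}1^{k_r}],\qquad C_r=[0^{l_r}1^{k_r}\xi_r^{\,n-r}],$$
and let $C_n=[0^{l_n}1^{k_n}]$. The numbers $C_r$ do not depend on $x$.

**Lemma 14.** *For every placement, every choice of bits, and every $x\in\mathcal G$,*
$$(n+1)\,g(x)\ge\sum_{r=0}^{n-1}\big(R_r(x)-C_r\big)+C_n.\tag{7}$$

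*Proof.* Write $k=k_r$, $l=l_r$ and $m=n-r$, and define
$$T_r=\sum_{i=0}^m[0^l{*}^i1^k{*}^{m-i}].$$
Then $T_0=(n+1)g(x)$ and $T_n=C_n$. For $r<n$, the terms $i=0$ and $i=m$ add up to $R_r$. It suffices to prove
$$T_r-R_r\ge T_{r+1}-C_r.\tag{8}$$

Suppose that $\xi_r=1$. Consider the words
$$P_i=0^l1^{k+i}{*}^{m-i}\quad(1\le i\le m),\qquad Q_i=0^l{*}^i1^{k+1}{*}^{m-1-i}\quad(0\le i<m).$$
For $1\le i<m$, the points described by $P_i$ and $Q_i$ have maximum $P_{i+1}$ and minimum $0^l{*}^i1^k{*}^{m-i}$. Supermodularity, averaged over the rotations, gives
$$[0^l{*}^i1^k{*}^{m-i}]\ge[Q_i]+[P_i]-[P_{i+1}].$$
Sum over $1\le i<m$. Since $P_1=Q_0$, $[P_m]=C_r$ and $\sum_{i=0}^{m-1}[Q_i]=T_{r+1}$, we obtain (8).

If $\xi_r=0$, rotate the words to write $T_r=\sum_{i=0}^m[1^k{*}^i0^l{*}^{m-i}]$. The same argument applies with $0$ and $1$ exchanged, and with maximum and minimum exchanged. ∎

*Proof of Theorem 3.* Choose the placement uniformly at random, and let the $\xi_r$ be independent fair bits. In each $R_r$ in (7), replace every $g(x^F)$ by a sample $\Psi_F(x)$. Dividing by $n+1$ gives a random separable function $\Psi$ that always satisfies $\Psi\le g$.

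*The mean underestimator.* Each of the $2n$ faces in $R_r$ is uniformly distributed among the faces with $r$ fixed coordinates. Let $\mu_r$ be the mean of $m_F$ over those faces. As $\xi_r$ is independent of the earlier bits, $\mathbb EC_r=\mu_r$ for $r<n$. Also $\mathbb EC_n=\mu_n=\bar g\ge L$. The mean of $L_F$ over the same faces is at least $L$, because a fair bit is spread.

Proposition 13 and the properties of $I$ now give
$$\begin{aligned}(n+1)\,I(\mathbb E\Psi)&\ge\sum_{r<n}\big(2(2L-\mu_r)-\mu_r\big)+\mu_n\\&=4nL+4\mu_n-3\sum_{r=0}^n\mu_r.\end{aligned}$$
Formula (3) holds on any grid. For uniform $w$, each spacing $\delta_{r+1}-\delta_r$ has mean $1/(2n+2)$, and it is independent of the order and of $s$. Hence
$$\frac1{n+1}\sum_{r=0}^n\mu_r=\int g^\circ\le U.$$
We conclude that
$$I(\mathbb E\Psi)\ge4L-3U=U-4V.\tag{9}$$

*Sampling.* Average $N$ independent copies of $\Psi$, and replace each univariate summand by its convex envelope. The result $\lambda$ is separable and convex, and it satisfies $\lambda\le\check g$.

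To bound the sampling error, let $f$ be an affine function supporting $\check g$ at the centre $z$ of the box. The function $\hat g-f$ is concave and non-negative, and $z$ is the midpoint of $x$ and $\mathbf 1-x$. So $0\le g-f\le2\Gamma(z)$. The region under $\Gamma$ contains a cone of height $\Gamma(z)$ over the box, so $\Gamma(z)\le(n+1)V$. Thus $g-f$ takes values in $[0,\omega]$, where $\omega=2(n+1)V$.

Once the placement, bits and base points are fixed, $\Psi$ is linear in $g$. It reproduces $f$, because it is valid for both $f$ and $-f$. The faces have total weight $2n/(n+1)$. Consequently
$$\Psi-f=c+\sum_j\phi_j(x_j),\qquad|\phi_j|\le2\omega.$$
Summing variances over $G_j$ shows that the empirical mean of $\phi_j$ differs from $\mathbb E\phi_j$ by at most $2\omega\sqrt{d/N}$ in expected maximum norm. Taking convex envelopes does not increase this distance, and the constant $c$ enters linearly. Hence
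$$\mathbb E\int\lambda\ge I(\mathbb E\Psi)-4n(n+1)V\sqrt{d/N}.$$
With $N=\lceil16n^2(n+1)^2d/\varepsilon^2\rceil$, inequality (9) gives $\mathbb E\operatorname{vol}(\lambda)\le(4+\varepsilon)V$. Each copy uses $2n^2$ faces, so the work is polynomial.

*Functions on the box.* Apply the algorithm to the restriction $g'$ of $g$ to the grid, and call its output $\lambda'$. Every $x$ is a convex combination of the corners of its cell, so $\lambda'(x)\le g(x)+\eta$. Therefore $\lambda=\lambda'-\eta\le\check g$. Restriction raises the convex envelope and lowers the concave envelope. It follows that
$$\mathbb E\int(\check g-\lambda)\le\mathbb E\int(\check{g}'-\lambda')+\eta\le(3+\varepsilon)V+\eta.$$
Adding $V$ completes the proof. ∎

## 4. Lower Bounds

*Proof of Theorem 4.* The function $g_0(x)=(\sum_jx_j)^2+\sum_jx_j(1-x_j)$ is multilinear, supermodular, and at most $n^2$. It satisfies
$$U=\frac1{n+1}\sum_{k=0}^nk^2=\frac{n^2}3+\frac n6,\qquad L\ge\int\Big(\sum_jx_j\Big)^2\ge\frac{n^2}4.$$
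Thus $V\le n^2/12+n/6$.

Let $\theta=\varepsilon/25$ and $c=\theta^2/4$. For $\chi\in\{-1,1\}^n$, put
$$g_\chi(x)=g_0(x)-h(\chi\cdot x),\qquad h(y)=\big((|y|-\theta n)^+\big)^2.$$
As $h$ is convex, $g_\chi$ is concave in each variable. For steps $a,b\ge0$ in two distinct variables, the mixed second difference of $g_0$ is $2ab$. That of $h(\chi\cdot x)$ is at most $2ab$, since $h'$ is 2-Lipschitz. So $g_\chi$ is supermodular. It is non-negative because $|\chi\cdot x|\le\sum_jx_j$.

For a vertex $z$, let $Z_\pm$ be the number of its ones in the class $\{j:\chi_j=\pm1\}$. From $h(y)\ge y^2-2\theta n|y|$ we get
$$g_\chi(z)\le4Z_+Z_-+2\theta n^2.\tag{10}$$

Fix the input and the random choices of the algorithm, and run it on $g_0$. Choose $\chi$ uniformly. By Hoeffding's inequality, a given query $x$ has $|\chi\cdot x|>\theta n$ with probability at most $2e^{-\theta^2n/2}$. Except with probability at most $\rho=2e^{-\theta^2n/4}$, the run on $g_\chi$ is therefore identical, and the output is valid for $g_\chi$.

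(1) As $g_\chi\ge0$ and $\lambda(w)\le n^2$, we obtain $\lambda(w)\le\mathbb E_\chi\check g_\chi(w)+\rho n^2$. Take $t$ uniform on $[0,1]$. Put $z_j=\mathbb 1[w_j>t]$ if $\chi_j=1$, and $z_j=\mathbb 1[w_j>1-t]$ otherwise. This vertex has mean $w$, so $\check g_\chi(w)\le\mathbb E_tg_\chi(z)$.

For uniform $w$, and for $i,j$ in opposite classes, $\mathbb Ez_iz_j=\int_0^1t(1-t)\,dt=1/6$. There are at most $n^2/4$ such pairs. By (10),
$$\mathbb E\int\lambda\le(1/6+2\theta+\rho)\,n^2.$$
Hence $\mathbb E\operatorname{vol}(\lambda)\ge(2-24\theta-o(1))V$.

(2) For large $n$ we have $\rho<1$, so $\lambda$ is valid for some $g_\chi$. Let $z$ be the indicator vector of $\{j:\chi_j=1\}$. Separability, convexity and (10) give
$$\int\lambda\le\tfrac12\big(\lambda(z)+\lambda(\mathbf 1-z)\big)\le2\theta n^2.$$
Hence $\operatorname{vol}(\lambda)\ge(4-24\theta-o(1))V$. ∎

## 5. Cuts for Signomials

**Corollary 15.** *Let $g(x)=\sum_kc_kx^{\alpha^k}$, with all $c_k>0$, on a full-dimensional box $[\underline x,\overline x]\subseteq\mathbb R^n_{++}$, where $n\ge2$. Assume that no variable has both a positive and a negative exponent. This holds, in particular, for every single signomial term.*

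1. *If all exponents lie in $[0,1]$, the mirror cuts satisfy $\operatorname{vol}(\lambda)\le2V$.*
2. *In general, let $\varepsilon,\theta\in(0,1]$. The algorithm of Theorem 3 yields a separable convex underestimator with $\mathbb E\operatorname{vol}(\lambda)\le(4+\varepsilon)V+\theta L$, using a grid with*
$$d=O\Big(1+\theta^{-1}\max_k\|\alpha^k\|_1\,\max_j\log(\overline x_j/\underline x_j)\Big).$$

*Proof.* Reflect the interval of every variable with a negative exponent. Each term becomes a product of non-negative non-decreasing univariate functions, so $g$ is supermodular. In case 1 it is also concave in each variable, and Theorem 2 applies.

In case 2, a geometric grid of the stated size makes each term, and hence $g$, vary by a factor of at most $1+\theta$ on each cell. If $\lambda'$ is the output for the restriction $g'$ to this grid, then $\lambda=\lambda'/(1+\theta)$ underestimates $g$ on the box. Moreover, $\check g-\lambda\le(\check{g}'-\lambda')+\theta\check g$. Integrate and apply Theorem 3. ∎

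The normalized function $u^\beta$ of [1] falls under case 1. On a box for $u$, the inequality $\ell_w(u)\le v^\gamma$ is therefore convex and valid for the signomial set, and linearizing $v^\gamma$ turns it into a cutting plane.

Theorem 4 concerns methods that only evaluate $g$, so it does not exclude better factors for explicitly given signomials. For supermodular functions without componentwise concavity, and cuts that need not come from one separable function, our results place the optimal factor between 2 and 4. Its exact value remains open.
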